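# Approximating the Information Gain of All Partitions in One Pass and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decision tree grown from a data stream evaluates the splits of an attribute with $m$ values and $K$ classes from a table of $mK$ counters. We show that a summary whose number of words does not depend on $K$ can replace this table. Let the stream be fixed in advance, in any order, with length at most $\bar n\ge m$. One pass and $O(m\varepsilon^{-2}\ln^4(\bar n/\delta))$ words give, with probability $1-\delta$, the information gain of all partitions of the values, into any number of groups, with additive error $\varepsilon$. They also give all weighted entropies with relative error $\varepsilon$. Known entropy sketches, combined with a union bound, give a size quadratic in $m$. For small $\varepsilon$ and long enough streams, we prove that order $m\min\{K,m,\varepsilon^{-2}\}$ bits are necessary, even for binary partitions. The main tool is a sample from which the class entropy of a subpopulation named after the pass can be estimated with an error bound of Gaussian form. It also yields a split criterion for all nodes of all trees of bounded depth over a finite set of tests.

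**Index Terms**—Data streams, decision trees, information gain, entropy estimation, sketching, memory lower bounds

## 1 Introduction

A decision tree for a data stream chooses its splits from a summary of the data. Rutkowski, Jaworski, Pietruczuk and Duda [1] asked how large a sample makes this choice reliable when the split measure is the information gain. For two classes, they used a Gaussian approximation to derive a threshold inversely proportional to the square root of the sample size. Their algorithm keeps a counter for every pair of an attribute value and a class, and evaluates every binary partition of the values from these counters.

Both ingredients become expensive when the number $K$ of classes is large. The table grows linearly with $K$. A small uniform sample cannot replace it, since estimating even one entropy takes order $K/\log K$ samples [5], [6]. We ask whether some other small summary satisfies a bound of the Gaussian form, for any number of classes and for all candidate splits at once.

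The stream consists of elements $(v_j,k_j)$, where $v_j$ belongs to an attribute space $A$ and $k_j\in\{1,\dots,K\}$. It is arbitrary, but is fixed before the algorithm draws its random numbers. A bound $\bar n\ge2$ on its length is known. We fix $\delta\in(0,1/2]$ and write
$$\Lambda=\ln(\bar n/\delta)>1 .$$
Suppose that $n$ elements have arrived. For $G\subseteq A$, let $n_k(G)$ be the number of those of class $k$ with $v_j\in G$, and let $n(G)=\sum_k n_k(G)$. With $F(u)=u\ln u$ and $F(0)=0$, define
$$\Phi(G)=F(n(G))-\sum_k F(n_k(G)).\tag{1}$$
This is $n(G)$ times the class entropy in $G$, in nats. The weighted entropy and the information gain of a partition $\Pi$ of $A$ are
$$wEnt(\Pi)=\frac1n\sum_{G\in\Pi}\Phi(G),\qquad g(\Pi)=\frac{\Phi(A)}{n}-wEnt(\Pi).\tag{2}$$

Our results are as follows.

i) For a budget $s$ with $\Lambda\le s\le\bar n$, we keep $O(s\Lambda)$ elements of the stream. Let $G$ be any set that does not depend on our random choices, and let $\lambda=s\,n(G)/n$. We estimate the entropy in $G$ with error $O(\Lambda(\sqrt{t/\lambda}+t/\lambda))$, where $t\le s$ is $\Lambda$ plus the description length of $G$ (Theorem 1). Up to logarithms, this is the Bernstein-type bound that a uniform sample of size $s$ gives for two classes, but it holds for every $K$.

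ii) For an attribute with $m\le\bar n$ values, $O(m\Lambda^4/\varepsilon^2)$ words determine $g(\Pi)$ within $\varepsilon$ and $wEnt(\Pi)$ within a factor $1\pm\varepsilon$, for all partitions simultaneously (Theorem 2). A word has $O(\log(\bar nK/\delta))$ bits.

iii) For small $\varepsilon$ and long enough streams, order $m\min\{K,m,\varepsilon^{-2}\}$ bits are necessary (Theorem 3). So when $m\ge\min\{K,\varepsilon^{-2}\}$, the smaller of the table and our summary is optimal up to a polylogarithmic factor. Relative error in the gain itself needs order $m\min\{K,m\}$ bits.

Section 2 reviews earlier work. Section 3 defines the sample and proves Theorem 1. Section 4 gives the algorithm for a nominal attribute, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related works

a) The Hoeffding tree [2], the McDiarmid tree [3], the Gaussian tree [1] and the anytime-valid method of [4] address how long to wait before splitting. The memory needed to find one split has been studied for the squared error, the misclassification error and the Gini index [7], [8]. Here the measure is the entropy, and the summary must answer all splits.

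b) Grassberger [9] proposed to estimate entropy by replacing $j\ln j$ with $j\psi(j)$, where $\psi$ is the digamma function. Nowozin [10] applied a refinement of this estimator to decision trees. A bias remains for classes that are rare in the sample. By [5], [6], no estimator based on a small uniform sample can remove it. We start from Grassberger's identity and cancel the bias with additional stored elements.

c) The entropy of one stream can be approximated in memory polylogarithmic in $K$ [11], [12], [13]. The sketch of [13] is linear and uses $O(\varepsilon^{-2}\log(1/\delta))$ counters. One can keep such a sketch for each attribute value and add the sketches over a set $G$. A union bound over the $2^m$ sets then leads to order $m^2/\varepsilon^2$ counters. We know of no published bound for all partitions that improves on both this and $mK$. Theorem 2 shows that, up to logarithms, answering all partitions costs no more than keeping one sketch per value.

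d) Selection conditions given after the pass have been considered for distinct counts [14], and for frequency moments under threshold conditions [15]. Our construction borrows several ideas. Subsampling the labels at many rates comes from [16], [17]. Sampling first keys and then records is used for joins [18]. Exponential variables and Laplace transforms are used for concave frequency statistics in [19]. Section 4 uses the majority vote of Boyer and Moore [20], and Section 5 follows the pattern of lower bounds for cut and itemset sketches [21], [22], [23].

## 3 Main result

Fix an integer $s$ with $\Lambda\le s\le\bar n$. We use two independent sources of randomness.

- Each element receives its own Poisson process of intensity 1 on $(0,\infty)$. The points of this process are called the *marks* of the element.
- Let $Q$ be a prime with $\max\{\bar n,K\}<Q\le2\max\{\bar n,K\}$. Let $\pi$ be a uniformly random polynomial of degree less than $8s$ over $\mathbb Z_Q$, and put $V_k=(1+\pi(k))/Q$. The $V_k$ are $8s$-wise independent, and
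$$u-1/Q\le \Pr(V_k\le u)\le u\qquad(0\le u\le1).\tag{3}$$

After $n$ elements, let $\tau=s/n$. The *hyperbolic sample* retains a mark $T$ of class $k$, together with its element, if
$$T\,V_k\le\tau\quad\text{and}\quad T\text{ is among the }4s\text{ smallest marks of class }k.\tag{4}$$
Thus every class is sampled at rate $\tau$, and a fraction of about $\tau/r$ of the classes is sampled at any higher rate $r$, subject to the cap $4s$. A mark that violates (4) violates it at all later times, so the sample can be maintained in one pass.

Let $\rho_k$ be the smaller of $\tau/V_k$ and the $4s$-th smallest mark of class $k$. The sample determines $\rho_k$ and contains all marks of class $k$ up to $\rho_k$.

Fix $G\subseteq A$. Let $N_k(r)$ count the marks in $(0,r]$ of the class-$k$ elements in $G$. These are independent Poisson processes with intensities $n_k(G)$. Put
$$\lambda_k=\tau n_k(G),\qquad \lambda=\sum_k\lambda_k\le s,\qquad \ell_k(\rho)=\int_\tau^{\max\{\rho,\tau\}}\mathbf 1\{N_k(r)=1\}\,\frac{dr}{r}.$$
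The sample determines $N_k=N_k(\min\{\tau,\rho_k\})$, their sum $N=N(G)$, and $\ell_k=\ell_k(\rho_k)$. Let $f(j)=j\psi(j)$ for $j\ge1$ and $f(0)=0$. Our estimator is
$$\hat\Phi(G)=\frac1\tau\Big[F(N)-\sum_k\big(f(N_k)-\ell_k\big)\Big].\tag{5}$$
Classes with no retained mark in $G$ contribute zero. The first lemma explains the term $\ell_k$: its mean cancels the bias of $f(N_k)$.

**Lemma 1:** Suppose that $n_k(G)\ge1$. Let $w_k=\lambda_k\int_{\lambda_k}^\infty e^{-u}\,du/u$ and $\ell_k^+=\ell_k(\tau/V_k)$. Then
$$E f(N_k(\tau))=F(\lambda_k)+w_k,\qquad w_k-1/Q\le E\ell_k^+\le w_k,\tag{6}$$
$$E(\ell_k^+)^j\le j!\,w_k\quad(j\ge1),\qquad w_k\le2\Lambda\lambda_k.\tag{7}$$

*Proof:* Write $a=n_k(G)$ and $Z=N_k(\tau)$, and let $\gamma$ be Euler's constant. We have $Ef(Z)=\lambda_kE\psi(Z+1)$ and $\psi(j+1)=-\gamma+\int_0^1(1-(1-u)^j)\,du/u$. Since $E(1-u)^Z=e^{-\lambda_ku}$,
$$E\psi(Z+1)=-\gamma+\int_0^{\lambda_k}\frac{1-e^{-u}}u\,du=\ln\lambda_k+\int_{\lambda_k}^\infty\frac{e^{-u}}u\,du .$$
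The last step is the classical identity for the exponential integral. This proves the first formula in (6), which is Grassberger's.

Next,
$$E\ell_k^+=\int_\tau^\infty are^{-ar}\,\Pr(V_k\le\tau/r)\,\frac{dr}r .$$
Replacing the probability by $\tau/r$ gives exactly $w_k$. By (3), this replacement adds at most $Q^{-1}\int_0^\infty ae^{-ar}dr=1/Q$.

For $r_1<\dots<r_j$, the probability that $N_k(r_1)=\dots=N_k(r_j)=1$ is $ar_1e^{-ar_j}$. Hence
$$E(\ell_k^+)^j\le j!\int_{\tau<r_1<\dots<r_j}ar_1e^{-ar_j}\,\frac{\tau}{r_j}\prod_{i=1}^j\frac{dr_i}{r_i}.$$
Extend the lower limits of $r_1,\dots,r_{j-1}$ to 0 and integrate them in this order. The factor $r_1$ becomes $r_j$, and the remaining integral is $w_k$.

Finally, $\lambda_k\ge\tau\ge1/\bar n$, so $w_k\le\lambda_k(1+\ln\bar n)\le2\Lambda\lambda_k$. □

The next lemma is a standard moment bound.

**Lemma 2:** Let $p\ge2$ be even. Let $X_i$ be finitely many centered, $p$-wise independent variables with $Ee^{\theta X_i}\le e^{v_i\theta^2}$ for $|\theta|\le1/\kappa$. With $v=\sum_i v_i$,
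$$\Pr\Big(\Big|\sum_iX_i\Big|>e(\sqrt{vp}+\kappa p)\Big)\le2e^{-p}.$$

*Proof:* The $p$-th moment of $X=\sum X_i$ is the same as under full independence. Take $\theta=\min\{1/\kappa,\sqrt{p/v}\}$. The inequality $x^p\le(p/(e\theta))^p(e^{\theta x}+e^{-\theta x})$ gives
$$EX^p\le2(p/(e\theta))^pe^{v\theta^2}\le2(p/\theta)^p.$$
Since $p/\theta\le\sqrt{vp}+\kappa p$, Markov's inequality completes the proof. □

Let $\mathcal E$ be the event that the following two conditions hold at every time $n\le\bar n$:

- each class $k$ seen so far has fewer than $4s$ marks in $(0,s/n_k(A)]$;
- all classes together have fewer than $4s$ marks in $(0,\tau]$.

Each of these counts is Poisson with mean $s$. It reaches $4s$ with probability at most $e^{-s}(e/4)^{4s}\le e^{-5s/2}$. There are at most $\frac54\bar n^2$ counts and $s\ge\Lambda$, so
$$\Pr(\mathcal E^c)\le\delta/3.\tag{8}$$

Section 4 needs a slightly more general estimator, in which part of the data is known exactly. Let $b_k\ge0$ be nonrandom counts with $b=\sum b_k\le\bar n$, and let $B=\{k:b_k>0\}$. Define
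$$\Phi_b(G)=F(b+n(G))-\sum_kF(b_k+n_k(G)),$$
$$\tau\hat\Phi_b(G)=F(\tau b+N)-\sum_{k\in B}F(\tau b_k+N_k)-\sum_{k\notin B}\big(f(N_k)-\ell_k\big).\tag{9}$$
For $b=0$ these are (1) and (5).

**Lemma 3:** There is an absolute constant $C$ with the following property. Fix $n$, $G$, the counts $b_k$, and $t\in[1,s]$. The probability that $\mathcal E$ holds and the inequality
$$\tau\,|\hat\Phi_b(G)-\Phi_b(G)|\le C\Lambda\Big(\sqrt{t\min\{\lambda,N\}}+t\Big)+|B|\tag{10}$$
fails is at most $e^{-t}/5$.

*Proof:* *Step 1: comparison variables.* Let $h_0(j)=F(\tau b+j)$. Let $h_k(j)=F(\tau b_k+j)$ for $k\in B$, and $h_k=f$ otherwise. For each of these functions $h$, let $\tilde h$ agree with $h$ up to $4s$ and continue linearly with slope $h(4s+1)-h(4s)$.

We have $f(1)-f(0)=-\gamma$ and $f(j+1)-f(j)=1+\psi(j+1)$ for $j\ge1$. Also $\tau b\le\bar n^2$. Hence all increments of each $\tilde h$ have absolute value at most $1+\ln(\bar n^2+4s+1)\le3\Lambda$. From $4s$ onward, the second differences of $h$ lie in $[0,1/(4s)]$, so
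$$0\le h(j)-\tilde h(j)\le\frac{(j-4s)_+^2}{8s}.\tag{11}$$

Put $Z_k=N_k(\tau)$ and $Z=\sum_k Z_k$. Let $\ell_k^-=\ell_k(\min\{\tau/V_k,\,s/n_k(A)\})$. For classes absent from $G$, set $\ell_k^\pm=w_k=0$. Define
$$U=\tilde h_0(Z)-\sum_k\tilde h_k(Z_k),\qquad R^\pm=\sum_{k\notin B}\ell_k^\pm .$$
On $\mathcal E$ we have $\tau\le\min\{\tau/V_k,s/n_k(A)\}\le\rho_k\le\tau/V_k$ and $Z<4s$. Therefore $N_k=Z_k$ and
$$U+R^-\le\tau\hat\Phi_b(G)\le U+R^+.\tag{12}$$

*Step 2: bias.* Since $F(\tau u)=\tau F(u)+\tau u\ln\tau$,
$$\tau\Phi_b(G)=F(\tau b+\lambda)-\sum_kF(\tau b_k+\lambda_k).$$
We compare this with $E(U+R^\pm)$. There are three sources of error.

First, $\sum_k(Z_k-4s)_+^2\le(Z-4s)_+^2\le(Z-\lambda)^2$, and the last variable has mean $\lambda\le s$. By (11), replacing every $\tilde h$ by $h$ changes $EU$ by at most $1/4$.

Second, for $u\ge0$ and $u_0>0$,
$$0\le F(u)-F(u_0)-F'(u_0)(u-u_0)\le(u-u_0)^2/u_0.$$
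So $0\le EF(\beta+Z')-F(\beta+EZ')\le1$ for every $\beta\ge0$ and every Poisson variable $Z'$. The function $h_0$ and the classes in $B$ thus contribute at most $1+|B|$.

Third, each class $k\notin B$ has $Ef(Z_k)=F(\lambda_k)+w_k$. By (3),
$$0\le E(\ell_k^+-\ell_k^-)\le\int_{s/n_k(A)}^\infty\frac\tau r\,\frac{dr}r=\frac{n_k(A)}n .$$
At most $n<Q$ classes occur. By (6), both $ER^+$ and $ER^-$ are therefore within 2 of $\sum_{k\notin B}w_k$. Altogether,
$$|E(U+R^\pm)-\tau\Phi_b(G)|\le|B|+4.\tag{13}$$

*Step 3: fluctuations.* Choose an even $p$ with $t+4\le p<t+6$. Then $p\le7t\le8s$.

Let $Z',Z''$ be independent Poisson variables with mean $\lambda'$, and let $\kappa=3\Lambda$. Jensen's inequality and symmetry give, for $|\theta|\le1/\kappa$,
$$Ee^{\theta(\tilde h(Z')-E\tilde h(Z'))}\le E\cosh\big(\theta\kappa(Z'-Z'')\big)=e^{2\lambda'(\cosh\theta\kappa-1)}\le e^{2\lambda'\kappa^2\theta^2}.$$
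Apply Lemma 2 once to $\tilde h_0(Z)$ and once to $\sum_k\tilde h_k(Z_k)$. Outside an event of probability $4e^{-p}$,
$$|U-EU|=O\big(\Lambda(\sqrt{\lambda t}+t)\big).$$

The variables $\ell_k^+$ are $8s$-wise independent, and so are the $\ell_k^-$. By (7) and $0\le\ell_k^-\le\ell_k^+$, for $|\theta|\le1/2$,
$$\ln Ee^{\theta(\ell_k^\pm-E\ell_k^\pm)}\le E\big(e^{\theta\ell_k^\pm}-1-\theta\ell_k^\pm\big)\le\sum_{j\ge2}|\theta|^jw_k\le4\Lambda\lambda_k\theta^2.$$
By Lemma 2, outside an event of probability $4e^{-p}$, both differences $|R^\pm-ER^\pm|$ are $O(\sqrt{\Lambda\lambda t}+t)$. With (12) and (13), this proves (10) with $\lambda$ in place of the minimum.

Finally, $Ee^{\theta(Z-\lambda)}\le e^{\lambda\theta^2}$ for $|\theta|\le1$. Outside an event of probability $2e^{-p}$ we get $|Z-\lambda|=O(\sqrt{\lambda t}+t)$, and hence $\lambda\le2Z+O(t)$. Since $Z=N$ on $\mathcal E$, this gives (10). The exceptional events have total probability at most $10e^{-p}\le e^{-t}/5$. □

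**Theorem 1:** Let $\mathcal G$ be a countable family of subsets of $A$, with weights $c(G)\ge0$ such that $\sum_{G\in\mathcal G}e^{-c(G)}\le1$. The family and weights are fixed in advance, but need not be known during the pass. Put $t(G)=c(G)+\Lambda$. With probability at least $1-\delta$, the following hold at every time $n\le\bar n$.

- The sample contains $O(s\Lambda)$ marks.
- For every $G\in\mathcal G$ with $t(G)\le s$,
$$\tau\,|\hat\Phi(G)-\Phi(G)|\le C\Lambda\Big(\sqrt{t(G)\min\{\tau n(G),N(G)\}}+t(G)\Big).\tag{14}$$

*Proof:* Apply Lemma 3 with $b=0$ to each $n$ and $G$. The failure probabilities sum to at most $\bar ne^{-\Lambda}/5=\delta/5$.

For the size, let $X_k\in[0,4s]$ be the number of retained marks of a class $k$ that has occurred. Put $x=\tau n_k(A)\in[s/n,s]$. By Jensen's inequality and (3),
$$EX_k\le\int_0^1\min\{4s,x/u\}\,du=x\big(1+\ln(4s/x)\big)\le3\Lambda x .$$
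Thus $\sum_kEX_k\le3\Lambda s$. For $|\theta|\le1/(4s)$,
$$\ln Ee^{\theta(X_k-EX_k)}\le\theta^2EX_k^2\le4s\theta^2EX_k.$$
Apply Lemma 2 with $v=12\Lambda s^2$, $\kappa=4s$ and an even $p\in[\Lambda+4,\Lambda+6)$. It gives $\sum_kX_k=O(s\Lambda)$ at all times, except with probability $2\bar ne^{-p}\le\delta/25$.

Together with (8), the total failure probability is below $0.6\,\delta$. □

*Remark 1 (precision).* Marks need not be stored exactly. Round their logarithms to multiples of $\xi$, a sufficiently small inverse polynomial in $\bar nQ/\delta$. Only marks below $sQ$ are ever retained, and their expected number is at most $\bar nsQ$. They are compared only with each other and with the thresholds $s/j$ and $s/(jV_k)$, $j\le\bar n$. By a union bound, with probability at least $1-\delta/4$ no mark is below $\xi$ and rounding changes no comparison.

In that case the same marks are retained and counted. Each $\ell_k$ is the logarithmic length of one interval, so it changes by at most $2\xi$. The total change in $\tau\hat\Phi_b$ is at most $2\bar n\xi\le1$, which $C$ absorbs. Hence a mark takes $O(\log(\bar nK/\delta))$ bits, in addition to its attribute vector.

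We now apply Theorem 1 to trees. A *test* is a subset $S\subseteq A$; it splits a node $G$ into $G\cap S$ and $G\setminus S$.

**Corollary 1:** Fix $M$ tests and a depth $d$, and suppose that $t=d\ln(2M+1)+\Lambda\le s$. With probability at least $1-\delta$, the following hold at all times for all trees of depth at most $d$ built from these tests.

a) For a node $G$ of depth less than $d$ with $n(G)>0$, let
$$W(S)=\tau\hat\Phi(G\cap S)+\tau\hat\Phi(G\setminus S),\qquad \epsilon_G=4C\Lambda\big(\sqrt{tN(G)}+t\big).$$
If $W(S')-W(S)>\epsilon_G$, then $S$ has a larger information gain in $G$ than $S'$ on the whole stream seen so far.

b) The weighted entropy of the partition formed by the leaves of a tree with at most $L$ leaves is estimated within
$$C\Lambda\big(\sqrt{Lt/s}+Lt/s\big).$$

In particular, for $\varepsilon\in(0,1]$, $O(Lt\Lambda^3/\varepsilon^2)$ stored elements give error $\varepsilon$ for all these trees, whatever the number of classes.

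*Proof:* There are at most $(2M+1)^d$ possible nodes, so we may take $c(G)=d\ln(2M+1)$. By (14), each $W(S)$ is within $\epsilon_G/2$ of $\tau\Phi(G\cap S)+\tau\Phi(G\setminus S)$. This proves a). For b), sum (14) over the leaves and apply the Cauchy–Schwarz inequality, using $\sum_G\tau n(G)=s$. For the last claim, take $s$ of order $Lt\Lambda^2/\varepsilon^2$, or store the whole stream if this exceeds $\bar n$. □

*Remark 2 (independent elements).* Suppose that the elements are independent with a common distribution $P$, as in [1]. Let $H_G$ be the class entropy of $P$ conditioned on $G$. Given $j\ge1$ elements in $G$, the empirical entropy has bias between $-(K-1)/j$ and 0 [24]. Thus $|E\Phi(G)-nP(G)H_G|\le K$.

Replacing one element changes $\Phi(G)$ by at most $1+\ln n$. McDiarmid's inequality [25] then shows that, with probability at least $1-\delta$, for all $n\le\bar n$ and $G\in\mathcal G$,
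$$|\Phi(G)/n-P(G)H_G|\le K/n+2\Lambda\sqrt{t(G)/n}.$$
Adding this error to the one in Theorem 1 gives a guarantee for the underlying distribution. The number of classes affects how many elements must pass, but not how many must be stored.

**EXAMPLE 1**

Let $n$ be even, and consider two streams. In the first, every class that occurs does so once. In the second, it occurs twice. Their entropies differ by $\ln2$, yet a uniform sample of size $s\ll\sqrt n$ typically contains only distinct classes in both cases. The corrections in (5) tell them apart. For $G=A$, the values of $\sum_kw_k$ differ by
$$s\int_\tau^{2\tau}e^{-u}\,\frac{du}u\approx s\ln2 .$$
Since $n\tau=s$, this is the missing difference $\ln 2$ in the entropy.

## 4 The algorithm for a nominal attribute

Let $A=\{1,\dots,m\}$ with $m\le\bar n$. Two observations lead from Lemma 3 to all partitions.

First, a small group of values has a short description, so it can be estimated from the few marks it receives. The description lengths of the groups in any partition add up to $O(m\log m)$.

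Second, a majority vote for each value sets aside elements that are known exactly. The number of remaining elements is at most a constant times $n\cdot wEnt(\Pi)$ for every $\Pi$. This gives relative error.

In Table 1, $C_1$ is a sufficiently large absolute constant.

**Table 1: The one-pass summary**

```
Inputs: a stream of pairs (x,k); parameters m, ε, δ, n̄.
Let s = ⌈C₁ m Λ³ / ε²⌉. If s > n̄, store the stream and answer exactly.
Draw the polynomial π. Let μ = 0 and cnt(x) = 0 for all x.
For each element (x,k)
    If cnt(x) = 0 then cand(x) = k.
    If cand(x) = k then increment cnt(x)
    else decrement cnt(x), Insert(x,k), Insert(x,cand(x)).

Procedure Insert(x,k)
    Increment μ and let τ = s/μ.
    Add the first 4s marks of a new element (x,k) to the sample.
    Delete all marks that violate (4).

Procedure Query(Π)
    For each group G of Π
        Let b_k be the sum of cnt(x) over x in G with cand(x) = k.
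        Estimate Φ(G) by (9), or compute it exactly if μ = 0.
    Return the sum of the estimates divided by the stream length n.
```

**Theorem 2:** Let $m\le\bar n$ and $\varepsilon\in(0,1]$. With probability at least $1-\delta$, the algorithm in Table 1 uses $O(m\Lambda^4/\varepsilon^2)$ words and, at every time $n\le\bar n$ and for every partition $\Pi$ of $\{1,\dots,m\}$, returns a value $\widehat{wEnt}(\Pi)$ such that
$$|\widehat{wEnt}(\Pi)-wEnt(\Pi)|\le\frac\varepsilon2\min\{1,wEnt(\Pi)\}.\tag{15}$$
Consequently, $\widehat{wEnt}(\{A\})-\widehat{wEnt}(\Pi)$ is within $\varepsilon$ of $g(\Pi)$.

*Proof:* We may assume that $s\le\bar n$. At any time, the input elements form two disjoint collections. One consists of $cnt(x)$ copies of $(x,cand(x))$ for each $x$. The other consists of the $\mu\le n$ inserted elements. Both collections are deterministic functions of the input. If $\mu=0$ the answer is exact, so assume that $\mu>0$.

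Let $\mu(G)$ count the inserted elements with value in $G$. They form $\mu(G)/2$ pairs, each containing two different classes. As a function of the vector of class counts, $\Phi$ is nonnegative, concave and homogeneous of degree one, and therefore superadditive. It equals $2\ln2$ on each pair. Hence $\Phi(G)\ge\mu(G)\ln2$, and
$$\mu\ln2\le n\min\{1,wEnt(\Pi)\}\quad\text{for every }\Pi.\tag{16}$$

Apply Lemma 3 to the inserted stream, so that $\tau=s/\mu$. Use the counts $b_k$ from Query and $t(G)=2\Lambda|G|\le s$. The target $\Phi_b(G)$ is then $\Phi(G)$ for the original stream, and $|B|\le|G|\le t(G)$. Since $\Lambda\ge\ln(2m)$,
$$\sum_{G\ne\emptyset}e^{-t(G)}\le e^{-\Lambda}\Big[\Big(1+\frac1{2m}\Big)^m-1\Big]\le e^{-\Lambda}.$$
As in the proof of Theorem 1, with probability at least $1-\delta$, inequality (10) holds for all nonempty $G$ at all times, and the sample has $O(s\Lambda)$ marks.

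For any partition, $\sum_Gt(G)=2\Lambda m$ and $\sum_G\tau\mu(G)=s$. Summing (10) and applying the Cauchy–Schwarz inequality gives
$$n\,|\widehat{wEnt}(\Pi)-wEnt(\Pi)|\le(C+1)\Lambda\mu\Big(\sqrt{\frac{2\Lambda m}s}+\frac{2\Lambda m}s\Big).$$
For large $C_1$, the right-hand side is at most $\frac\varepsilon2\mu\ln2$. Now (16) gives (15).

The counters take $O(m)$ words, the polynomial takes $O(s)$, and the sample takes $O(s\Lambda)$. Remark 1 bounds the word length. □

## 5 Lower bounds

We count only the bits $S$ of the final summary. The encoder and decoder may share random numbers and use unlimited computation. The bounds therefore apply to every streaming algorithm.

**Theorem 3:** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $m\ge4$ and $K\ge2$. Suppose that, for every input stream, with probability at least $2/3$, a summary of $S$ bits answers all binary partitions of the $m$ values simultaneously.

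a) If each answer is the information gain within additive error $\varepsilon\le\varepsilon_0$, then
$$S\ge c\,m\min\{K,m,\varepsilon^{-2}\}-2.$$

b) If each answer tells whether the information gain is zero, then
$$S\ge c\,m\min\{K,m\}-2.$$
In particular, this holds if the gain is approximated within any finite factor.

The proof uses only streams of length $O(m\min\{K,m,\varepsilon^{-2}\})$ in a) and $O(m\min\{K,m\})$ in b).

*Proof:* Let $r=\lfloor m/4\rfloor$, and let $1\le q\le\min\{r,\lfloor K/2\rfloor\}$. We encode a matrix $Y\in\{\pm1\}^{r\times q}$. The classes are pairs $(i,\sigma)$ with $i\le q$ and $\sigma=\pm1$. There are $2r$ *data values* $(x,\sigma)$ with $x\le r$, and $2q$ *probe values* $[i,\sigma]$ with $i\le q$. Any other values and classes are unused. The data value $(x,\sigma)$ occurs once with each of the classes $(i,\sigma Y_{xi})$, $i\le q$.

a) For a uniformly random sign matrix, the operator norm satisfies $E\|Y\|=O(\sqrt r+\sqrt q)$ [26, Section 4.4]. So at least half of all matrices satisfy $\|Y\|^2\le C_2r$, for an absolute constant $C_2$. By Hoeffding's inequality, a Hamming ball of radius $rq/4$ contains at most $2^{rq}e^{-rq/8}$ matrices. A greedy choice therefore gives a family $\mathcal Y$ of at least $\frac12e^{rq/8}$ matrices with $\|Y\|^2\le C_2r$, any two of which differ in more than $rq/4$ entries.

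Choose an integer $\omega\ge1$ such that $\eta=1/(4\omega+1)$ satisfies $\eta C_2\le1/100$. Let the probe value $[i,\sigma]$ occur $3\omega r$ times with class $(i,\sigma)$ and $\omega r$ times with class $(i,-\sigma)$. Every class then occurs $r/\eta$ times.

For $u\in\{\pm1\}^r$ and $z\in\{\pm1\}^q$, send the values $(x,u_x)$ and $[i,z_i]$ to the left branch, and all others to the right. On the left, classes $(i,1)$ and $(i,-1)$ occur $r/\eta$ times in total, in proportions $(1\pm\theta_i)/2$, where
$$\theta_i=\theta_0z_i+\eta y_i,\qquad\theta_0=2\omega\eta\ge\tfrac25,\qquad y=Y^{\mathsf T}u/r .$$
On the right, the proportions are reversed. The gain is therefore $q^{-1}\sum_i\varphi(\theta_i)$, where
$$\varphi(\theta)=\tfrac12\big(F(1+\theta)+F(1-\theta)\big).$$

The function $\varphi$ is even, $\varphi'(\theta_0)\ge2/5$, and $0\le\varphi''\le2$ on $[-3/5,3/5]$. Also $\theta_0+\eta\le3/5$. By Taylor's theorem, the gain equals
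$$\varphi(\theta_0)+\varphi'(\theta_0)\,\eta\,\frac{u^{\mathsf T}Yz}{rq}+R,\qquad0\le R\le\frac{\eta^2\|y\|^2}q\le\frac{\eta}{100q}.\tag{17}$$

Take distinct $Y,Y'\in\mathcal Y$, and let $\Delta_x$ be the rows of $Y-Y'$. Then $\|\Delta_x\|\le2\sqrt q$ and $\sum_x\|\Delta_x\|^2\ge rq$. For uniformly random $z$, Khintchine's inequality gives $E|\langle\Delta_x,z\rangle|\ge\|\Delta_x\|/\sqrt3$. Thus, for some $z$,
$$\sum_x|\langle\Delta_x,z\rangle|\ge\frac{r\sqrt q}{2\sqrt3}.$$
Let $u_x$ be the sign of $\langle\Delta_x,z\rangle$. By (17), the gains of this partition on the two streams differ by at least
$$\frac{\eta}{5\sqrt{3q}}-\frac\eta{100q}\ge\frac\eta{10\sqrt q}.$$
Set $\varepsilon_0=\eta/\sqrt{500}$ and $q=\min\{r,\lfloor K/2\rfloor,\lfloor\varepsilon_0^2/\varepsilon^2\rfloor\}$. The difference then exceeds $2\varepsilon$.

By averaging, we can fix the random numbers so that the summary succeeds on at least two thirds of $\mathcal Y$. These matrices must have distinct summaries. Hence $2^S\ge\frac13e^{rq/8}$, which proves a).

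b) Take $q=\min\{r,\lfloor K/2\rfloor\}$, and let the probe value $[i,\sigma]$ occur just once, with class $(i,\sigma)$. The overall class distribution is uniform on the $2q$ classes.

Send the data value $(x,1)$ and the probes $[i,z_i]$, $i\le q$, to the left branch. The class distribution there is uniform exactly when $z_i=-Y_{xi}$ for all $i$. This is also exactly when the gain is zero. The answers therefore determine $Y$. Fixing the random numbers as before gives $2^S\ge\frac23\,2^{rq}$. □

## 6 Conclusions

An error bound of the form that [1] proposed for two classes holds, up to logarithmic factors and a lower-order term, for any number of classes. It requires replacing the uniform sample by the hyperbolic sample and adding one correction term to the entropy estimator. The bound applies to subpopulations chosen after the pass, so one summary serves all nodes of all trees of bounded depth over a finite set of tests. For a nominal attribute with $m\ge\min\{K,\varepsilon^{-2}\}$ values, small $\varepsilon$ and long enough streams, the memory needed to approximate all information gains is $m\min\{K,\varepsilon^{-2}\}$, up to polylogarithmic factors.

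The results have limits. The stream may not react to the algorithm's random choices, and deletions are not supported. The summary evaluates any given partition, but searching for the best one is a separate computational problem. The constants and powers of $\Lambda$ are not optimized, and the summary beats the table only when $K$ is well above $\Lambda^4/\varepsilon^2$. No experiments are reported.
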